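\documentclass[final]{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{remark}[theorem]{Remark}

\title{A One-Step Approach for Continuous Supply Chain Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Friesz and Yao used a Hamilton--Jacobi equation and the Lax formula to solve a network model of buffer queues and constant-speed processors. They then wrote the time-discretized routing problem, with initially empty processors, as a mixed integer program (MIP). We derive their explicit solution for piecewise affine inflow, their error estimate for a single processor, and their MIP from one elementary lemma: on an interval where the cumulative arrivals are concave, the cumulative release is the smaller of the arrivals and a straight line. No viscosity solution, reflection formula or passage to the limit is used. The lemma also shows that the MIP is exact at grid times on the whole network, for routing controls that are constant on each time step, provided that all throughput times are multiples of the step and the cumulative external inflows are concave on each step.
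\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A ONE-STEP APPROACH FOR SUPPLY CHAIN NETWORKS}{A ONE-STEP APPROACH FOR SUPPLY CHAIN NETWORKS}

\section{Introduction}

\subsection{Modeling overview}
A production system that handles many parts can be treated as a fluid. Armbruster, Degond and Ringhofer \cite{ADR} obtained a conservation law for the density of parts, in which mass may concentrate at a bottleneck. G\"ottlich, Herty and Klar \cite{GHK1,GHK2} collected this mass in a buffer in front of each processor. In their network model every arc carries an ordinary differential equation (ODE) with a discontinuous right hand side, followed by a transport equation. Traffic theory knows the same buffer as the point queue of Vickrey \cite{Vickrey}; see \cite{CCL,GVM,Jin}.

\subsection{Solution techniques}
In \cite{FGHKM}, finite differences were used to turn the optimal routing problem for this model into a MIP. Under assumptions on the cost, a modified discretization even leads to a linear program \cite{FGHKiM}. Han, Friesz and Yao \cite{HFY} found a MIP that needs no spatial grid. Their main theorem \cite[Theorem 4.2]{HFY} rests on an explicit solution for one arc and on a discrete version of it with an error estimate \cite[Propositions 3.4 and 3.5]{HFY}. They obtain these by exchanging time and space in the conservation law and applying the Lax formula to the resulting Hamilton--Jacobi equation.

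Queueing theory offers a shorter way to the explicit solution. With cumulative arrivals $\hat Q$ and capacity $\mu$, the cumulative release is given by the reflection formula
\begin{equation}\label{reflection}
U(t)~=~\inf_{\tau\leq t}\big\{\hat Q(\tau)+\mu(t-\tau)\big\},
\end{equation}
which goes back to Reich \cite{Reich} and Skorokhod \cite{Skorokhod}; see also \cite{CCL,GVM,LT}. Its discrete counterpart is Lindley's recursion \cite{Lindley},
\begin{equation}\label{lindley}
U_j~=~\min\big\{\hat Q_j,~U_{j-1}+\mu h\big\},
\end{equation}
and this recursion is what the MIP encodes. In \cite{HFY} it is obtained by discretizing \eqref{reflection}. Jin \cite[Theorem 5.1]{Jin} goes the other way, taking \eqref{lindley} as a discretization of the ODE and letting $h\to0$.

Our starting point is that \eqref{lindley}, with a variable time in place of the next grid point, already \emph{solves} the ODE wherever $\hat Q$ is concave. This can be checked directly, and it has the following consequences.

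\begin{enumerate}
\item The MIP is reached without \eqref{reflection} or the Lax formula, and the explicit solution for piecewise affine inflow follows by iteration.
\item Initial queues and batch arrivals need no separate argument, since an upward jump at the left end of an interval preserves concavity.
\item Nonnegativity, monotonicity and the error estimate of the scheme on one arc are all read off from one identity.
\item Concavity on each time step survives queueing, merging, splitting at constant rates, and delay by whole steps. This gives the exactness statement in Theorem \ref{main}(ii), which is not proved in \cite{HFY}.
\end{enumerate}

Section \ref{secmodel} fixes the model. Section \ref{secmethod} proves the lemma and derives the explicit solutions. Section \ref{secopt} proves the main theorem and compares the argument with earlier ones. Section \ref{secexample} gives two small examples.

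\section{Supply chain network model}\label{secmodel}
We state the model of \cite{GHK1,GHK2} in cumulative variables on a time horizon $[0,T]$.

\begin{definition}\label{netdef}{\bf (Supply chain network)}
A network is a finite directed graph with arc set $\mathcal A$ and node set $\mathcal V$; cycles are allowed. Each arc $e$ consists of a queue with initial size $q_0^e\geq0$, followed by a processor with constant length $L^e>0$, speed $V^e>0$ and capacity $\mu^e>0$. A node $v$ has incoming arcs $\mathcal I^v$ and outgoing arcs $\mathcal O^v\neq\emptyset$. Entry arcs have no tail node and receive a prescribed inflow. Exit arcs have no head node.
\end{definition}

Consider one arc and omit the superscript. Its \emph{arrival curve} $Q$ is nondecreasing and left-continuous, with $Q(0)=0$. Put
$$
\hat Q(t)~\doteq~0\quad(t\leq0),\qquad\qquad \hat Q(t)~\doteq~q_0+Q(t)\quad(t>0).
$$
A \emph{solution of the queue equation} on an interval is an absolutely continuous function $U\leq\hat Q$ such that, for almost every $t$,
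\begin{equation}\label{queue}
U'(t)~=~\begin{cases}\min\{\hat Q'(t),\,\mu\}\qquad&\hbox{if }U(t)=\hat Q(t),\\
\mu&\hbox{if }U(t)<\hat Q(t).\end{cases}
\end{equation}
In particular $0\leq U'\leq\mu$. A \emph{release curve} is a solution on $[0,T]$ with $U(0)=0$, extended by zero to $t<0$. The queue size at time $t>0$ is $\hat Q(t)-U(t)$. For absolutely continuous $Q$, \eqref{queue} is the ODE of \cite{GHK1}; the cumulative form also admits jumps in $Q$.

The density on the processor satisfies $\partial_t\rho+V\partial_x\rho=0$ for $0<x<L$, with inflow $V\rho(t,0)=U'(t)$ and integrable initial density $\rho_0\geq0$. Thus $\rho(t,x)$ equals $\rho_0(x-Vt)$ for $x>Vt$ and $U'(t-x/V)/V$ for $x<Vt$. Integrating $V\rho(\cdot,L)$ gives the \emph{exit curve}
\begin{equation}\label{exit}
W(t)~=~\int_{(L-Vt)^+}^{L}\rho_0(\zeta)\,d\zeta~+~U(t-L/V),
\end{equation}
where $y^+\doteq\max\{y,0\}$.

The controls are measurable \emph{allocation rates} $A^{v,e}(t)\geq0$ with $\sum_{e\in\mathcal O^v}A^{v,e}(t)=1$. They couple the arcs through
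\begin{equation}\label{junction}
Q^e(t)~=~\int_0^tA^{v,e}(s)\sum_{\bar e\in\mathcal I^v}(W^{\bar e})'(s)\,ds,\qquad e\in\mathcal O^v.
\end{equation}
A \emph{trajectory} is a family of arrival, release and exit curves satisfying \eqref{queue}--\eqref{junction}.

\section{One-step method}\label{secmethod}
Concavity on a closed interval $[s,s']$ is understood through the usual chord inequality, without assuming continuity at the endpoints. For example, the indicator function of $(s,s']$ is concave on $[s,s']$. Hence $\hat Q$ is concave on every interval $[s,s']\subset[0,T]$ on which $Q$ is.

\begin{lemma}\label{step}{\bf (One-step formula)}
Let $0\leq s<s'\leq T$ and $c\leq\hat Q(s)$. The queue equation has at most one solution on $[s,s']$ with $U(s)=c$. If $\hat Q$ is concave on $[s,s']$, then this solution exists, is concave, and equals
\begin{equation}\label{onestep}
U(t)~=~\min\big\{\hat Q(t),~c+\mu(t-s)\big\}.
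\end{equation}
\end{lemma}
\begin{proof}
Let $U_1,U_2$ be solutions. Wherever $U_1<U_2$ we have $U_1<\hat Q$, and so $U_1'=\mu\geq U_2'$ almost everywhere on that set. By symmetry $(U_1-U_2)^2$ is nonincreasing, which gives uniqueness.

The function \eqref{onestep} is nondecreasing and concave. It starts on the line $c+\mu(t-s)$ and never exceeds it, so all its chords have slopes in $[0,\mu]$. In particular it is Lipschitz. Take an interior point $t$ at which $U$ and $\hat Q$ are differentiable. There $U$ touches one of the two functions in \eqref{onestep} from below, and therefore has the same derivative. If $U(t)<\hat Q(t)$, it touches the line and $U'(t)=\mu$. If $U(t)=\hat Q(t)$, then $\hat Q'(t)=U'(t)\leq\mu$. This is \eqref{queue}.
\end{proof}

\subsection{Explicit solution in continuous time}
A nondecreasing, left-continuous, piecewise affine function is concave on the closed interval between any two consecutive break points. The next statement therefore contains the formula of \cite[Proposition 3.4]{HFY}.

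\begin{proposition}\label{cont}{\bf (Piecewise concave inflow)}
Let $0=\xi_0<\dots<\xi_m=T$, and let the arrival curve $Q$ be concave on each $[\xi_k,\xi_{k+1}]$. Put $\Omega(t)\doteq\{\xi_k:\xi_k\leq t\}\cup\{t\}$. There is exactly one release curve, and it satisfies
\begin{equation}\label{finite}
U(t)-\mu t~=~\min_{\tau\in\Omega(t)}\big\{\hat Q(\tau)-\mu\tau\big\},\qquad 0\leq t\leq T.
\end{equation}
Consequently $W(t)=\int_{L-Vt}^L\rho_0(\zeta)\,d\zeta$ for $t<L/V$, and for $t\geq L/V$,
\begin{equation}\label{explicit}
W(t)~=~\min_{\tau\in\Omega(t-L/V)}\big\{\hat Q(\tau)-\mu\tau\big\}+(t-L/V)\mu+\int_0^L\rho_0(\zeta)\,d\zeta.
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma \ref{step} to the intervals in turn. On $[\xi_k,\xi_{k+1}]$ it reads
$$
U(t)-\mu t~=~\min\big\{\hat Q(t)-\mu t,~U(\xi_k)-\mu\xi_k\big\}.
$$
Since $U(0)=\hat Q(0)=0$, iteration gives \eqref{finite}. Now substitute in \eqref{exit}.
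\end{proof}

\begin{remark}
By \eqref{exit}, $W$ is Lipschitz with constant $\max\{\mu,V\|\rho_0\|_\infty\}$ when $\rho_0$ is bounded. The constant is $\mu$ if the initial flow respects the capacity. The Lipschitz assertion in \cite[Proposition 3.4]{HFY} tacitly needs such a bound, because $W'(t)=V\rho_0(L-Vt)$ for $t<L/V$.
\end{remark}

\subsection{Explicit solution in discrete form}
Let $h=T/N$ and $t_i=ih$, and call $[t_{i-1},t_i]$ the $i$th \emph{cell}. Set
$$
\Delta~\doteq~\Big\lceil{L\over Vh}\Big\rceil~\geq~1,\qquad\qquad\delta~\doteq~\Delta h-{L\over V}~\in~[0,h).
$$
Given numbers $Q_0=0,Q_1,\dots,Q_N$, put $\hat Q_0\doteq0$ and $\hat Q_j\doteq q_0+Q_j$ for $j\geq1$. The scheme of \cite{HFY} is
\begin{align}
R_i&~=~\min_{0\leq j\leq i-\Delta}\big\{\hat Q_j-\mu t_j\big\},&&\Delta\leq i\leq\Delta+N,\label{schemeR}\\
W_i&~=~R_i+(t_i-L/V)\mu,&&\Delta\leq i\leq N,\label{schemeW}
\end{align}
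with $W_i=0$ for $i<\Delta$. The following contains \cite[Proposition 3.5]{HFY}.

\begin{proposition}\label{disc}{\bf (Monotonicity and error on one arc)}
Let $\rho_0=0$ and $0=Q_0\leq\dots\leq Q_N$. Let $Q$ be an arrival curve with $Q(t_j)=Q_j$ that is concave on each cell, such as the linear interpolant, and let $U,W$ be its release and exit curves. Then
\begin{equation}\label{RU}
R_{j+\Delta}~=~U(t_j)-\mu t_j,\qquad0\leq j\leq N.
\end{equation}
Moreover $0=W_0\leq\dots\leq W_N$, and $0\leq W_i-W(t_i)\leq\mu\delta$ for $0\leq i\leq N$.
\end{proposition}
\begin{proof}
Identity \eqref{RU} is \eqref{finite} at $t=t_j$. For $i<\Delta$ we have $W_i=W(t_i)=0$. For $i\geq\Delta$ we have $t_i-L/V=t_{i-\Delta}+\delta$, so that
$$
W_i~=~U(t_{i-\Delta})+\mu\delta,\qquad\hbox{whereas}\qquad W(t_i)~=~U(t_{i-\Delta}+\delta).
$$
All the inequalities now follow from $U(0)=0$ and $0\leq U'\leq\mu$.
\end{proof}

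\subsection{Network model}
A \emph{step control} is a family of allocation rates with constant values $A_i^{v,e}$ inside each cell. For such a control, \eqref{junction} at the grid times reads
\begin{equation}\label{schemeQ}
Q_i^e-Q_{i-1}^e~=~A_i^{v,e}\sum_{\bar e\in\mathcal I^v}\big(W_i^{\bar e}-W_{i-1}^{\bar e}\big),\qquad e\in\mathcal O^v,\quad1\leq i\leq N.
\end{equation}
The \emph{discrete network equations} are \eqref{schemeR}--\eqref{schemeW} on each arc and \eqref{schemeQ} at each node, with the data
\begin{equation}\label{data}
Q_0^e=0,\qquad W_i^e=0\quad(i<\Delta^e),\qquad Q_i^e=Q^e(t_i)\quad\hbox{on entry arcs}.
\end{equation}
Since $W_i^e$ involves only $Q_j^e$ with $j<i$, they have exactly one solution for each step control.

\begin{proposition}\label{net}{\bf (Exactness on a network)}
Assume that $\rho_0^e=0$ and $\delta^e=0$ on all arcs, and that the arrival curves of the entry arcs are concave on each cell. Then each step control has exactly one trajectory. Its grid values, with $R$ given by \eqref{RU}, solve the discrete network equations.
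\end{proposition}
\begin{proof}
Suppose that all curves are determined, and concave, on each cell before the $i$th. On the $i$th cell, $W^e(t)=U^e(t-\Delta^eh)$ is then determined and concave. By \eqref{junction}, each $Q^e$ with $e\in\mathcal O^v$ is there a constant plus a nonnegative multiple of $\sum_{\bar e\in\mathcal I^v}W^{\bar e}$, so it is nondecreasing and concave. Lemma \ref{step} now determines each $U^e$ on this cell and shows that it is concave. By induction the trajectory exists and is unique, and Proposition \ref{disc} applies to every arc with $\delta^e=0$.
\end{proof}

\subsection{Extension to arbitrary inflow}
The proof of the main theorem does not use this subsection. We include it to show that our trajectories are precisely the solutions of the variational system in \cite[Proposition 3.7]{HFY}, which consists of \eqref{reflection}, \eqref{exit} and \eqref{junction}.

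\begin{proposition}\label{general}{\bf (Classical reflection formula)}
Every arrival curve has exactly one release curve, and it is given by \eqref{reflection}.
\end{proposition}
\begin{proof}
Put $\ell_\tau(t)\doteq\hat Q(\tau)+\mu(t-\tau)^+$ and $U\doteq\min_{0\leq\tau\leq T}\ell_\tau$. The minimum is attained because $\hat Q$ is lower semicontinuous. Values $\tau>t$ do no better than $\tau=t$, and values $\tau<0$ no better than $\tau=0$. Thus $U$ is the function \eqref{reflection}, with $U\leq\hat Q$ and $U(0)=0$. Its chords have slopes in $[0,\mu]$, as do those of each $\ell_\tau$. If $U(t)<\hat Q(t)$, a minimizer satisfies $\tau<t$, so $U$ locally touches a line of slope $\mu$ from below at $t$. Otherwise it touches $\hat Q$. Comparing derivatives as in Lemma \ref{step} gives \eqref{queue}, and the same lemma gives uniqueness.
\end{proof}

\section{Optimizing network flow}\label{secopt}
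We now choose the allocation rates so as to minimize a cost. As in the MIP of \cite{HFY}, the processors are initially empty and the initial queues are arbitrary.

\subsection{Time discretization}
The formulation in \cite{HFY} discretizes first and optimizes afterwards. Accordingly, the \emph{discretized problem} is to minimize a linear function $\mathcal F$ of the numbers $Q_i^e,W_i^e,R_i^e$ over the rates $A_i^{v,e}$, subject to the discrete network equations. Part (i) below is \cite[Theorem 4.2]{HFY}, with an explicit constant $M$. Part (ii) is an addition.

\begin{theorem}\label{main}{\bf (MIP formulation)}
Consider a network as in Definition \ref{netdef} with $\rho_0^e=0$ on all arcs. Let $h=T/N$ and
$$
M~\geq~\max_{e\in\mathcal A}q_0^e~+~T\sum_{e\in\mathcal A}\mu^e~+\sum_{e\ {\rm entry}}Q^e(T).
$$
Consider the MIP of minimizing $\mathcal F(Q,W,R)$ subject to \eqref{data}, to the linear equations \eqref{schemeW} on each arc, to
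\begin{equation}\label{mip1}
\sum_{e\in\mathcal O^v}Q_i^e~=~\sum_{\bar e\in\mathcal I^v}W_i^{\bar e},\qquad\quad Q_{i-1}^e~\leq~Q_i^e\quad(e\in\mathcal O^v)
\end{equation}
for $v\in\mathcal V$ and $1\leq i\leq N$, and to
\begin{gather}
R_{\Delta^e}^e=0,\qquad\beta_i^e\in\{0,1\},\qquad R_{i-1}^e+(\beta_i^e-1)M~\leq~R_i^e~\leq~R_{i-1}^e,\label{mip2}\\
q_0^e+Q_{i-\Delta^e}^e-\mu^et_{i-\Delta^e}-M\beta_i^e~\leq~R_i^e~\leq~q_0^e+Q_{i-\Delta^e}^e-\mu^et_{i-\Delta^e}\label{mip3}
\end{gather}
for $e\in\mathcal A$ and $\Delta^e<i\leq\Delta^e+N$.

{\rm(i)} A family $(Q,W,R)$ is feasible for some $\beta$ if and only if it solves the discrete network equations for some step control. Hence the MIP and the discretized problem have the same optimal value and the same optimal $(Q,W,R)$.

{\rm(ii)} Suppose also that each $L^e/V^e$ is a multiple of $h$, and that the arrival curves of the entry arcs are concave on each cell. Then the feasible families are exactly the grid values of the continuous trajectories under step controls, with $R$ given by \eqref{RU}.
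\end{theorem}
\begin{proof}
Fix an arc and an index $i=j+\Delta$ with $1\leq j\leq N$, and put
$$
a~\doteq~R_{i-1}-R_i,\qquad\qquad b~\doteq~\hat Q_j-\mu t_j-R_i.
$$
Equations \eqref{schemeR} say that $R_\Delta=0$ and $\min\{a,b\}=0$ for every such $i$. The inequalities \eqref{mip2}--\eqref{mip3} say that
\begin{equation}\label{slack}
0~\leq~a~\leq~(1-\beta_i)M,\qquad\qquad0~\leq~b~\leq~\beta_iM.
\end{equation}

A feasible family therefore satisfies \eqref{schemeR}. By \eqref{mip1} and \eqref{data}, the increments $Q_i^e-Q_{i-1}^e$ for $e\in\mathcal O^v$ are nonnegative and add up to the sum in \eqref{schemeQ}. Dividing them by that sum gives the rates $A_i^{v,e}$. If the sum is zero, any rates will do.

Conversely, take a solution of the discrete network equations. Summing \eqref{schemeQ} gives the equalities in \eqref{mip1}. If all sequences $Q^e$ are nondecreasing up to index $i-1$, then Proposition \ref{disc}, applied to their constant continuations, gives $W_i^e\geq W_{i-1}^e$ on all arcs. By \eqref{schemeQ} they are then nondecreasing up to index $i$. This proves \eqref{mip1}. Next, \eqref{RU} gives
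$$
a~=~\mu h-\big(U(t_j)-U(t_{j-1})\big)~\leq~\mu h,\qquad b~=~\hat Q_j-U(t_j)~\leq~q_0+Q_N.
$$
Since $R_i^e\leq0$, we have $W_N^e\leq\mu^eT$. By \eqref{mip1}, $Q_N\leq T\sum_e\mu^e$ on every arc that is not an entry arc. Thus $a,b\leq M$, and \eqref{slack} holds with $\beta_i=1$ if $b>0$ and $\beta_i=0$ otherwise. This proves (i).

Part (ii) follows from (i) and Proposition \ref{net}.
\end{proof}

\begin{remark}
The proof identifies feasible sets, so it applies equally to nonlinear objectives and to additional constraints on $(Q,W,R)$. The slack $a$ is the capacity left unused in a cell, and $b$ is the queue at the end of that cell. Buffer limits and inventory costs are therefore linear in the variables.
\end{remark}

\subsection{Comparison with existing approaches}
The derivation in \cite{HFY} needs the equivalence of entropy solutions under an exchange of variables, the Lax formula, a Legendre transform, and a quoted identity that replaces the release curve by the arrival curve in that formula. It then reduces an infimum over all past times to a finite minimum, proves monotonicity and the error bound by separate case distinctions, and rewrites the minimum as a recursion.

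Substituting the queueing-theoretic formula \eqref{reflection} removes the Hamilton--Jacobi theory. One must then still prove that formula and descend from it to the recursion. The route of \cite{Jin} starts from the recursion, but connects it with the discontinuous ODE by a limit that requires justification. Here the recursion is itself a solution of the ODE, and verifying this involves the minimum of only two functions. Together with uniqueness, that verification is the only analytic step behind Theorem \ref{main}.

Several ingredients are borrowed. The recursion \eqref{lindley} and its iteration are classical \cite{Lindley,Jin}. The closest relative of \eqref{onestep} is the rule of network calculus that the min-plus convolution of concave functions vanishing at the origin is their minimum \cite{LT}. Combined with \eqref{reflection}, that rule would also give \eqref{onestep}. The uniqueness argument is the usual one for monotone evolution equations \cite{Brezis}. Induction over time in a network with positive delays is the method of steps, used for fluid queues in \cite{MPV}, for example. The encoding of a minimum by a binary variable and the recovery of the allocation rates are as in \cite{HFY}. What we contribute is the direct derivation from Lemma \ref{step}, and the use of concavity on cells as an invariant of the network, which we have not seen elsewhere.

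\section{Numerical examples}\label{secexample}
In both examples $h=1$, $T=3$, all throughput times equal $1$, and the processors start empty.

\subsection{A queue that empties between grid times}
An entry arc with capacity $4$, initial queue $2$ and no further arrivals feeds an empty arc with capacity $3$. The arrival curve of the second arc is $\min\{4(t-1)^+,2\}$, which has a corner at $t=3/2$. So a result for inflows that are affine on cells, such as \cite[Proposition 3.5]{HFY}, cannot simply be applied arc after arc. The curve is nevertheless concave on $[1,2]$. Lemma \ref{step} gives the release curve $\min\{3(t-1),2\}$ there, and \eqref{lindley} returns its exact value $2$ at $t=2$.

\subsection{A control that switches between grid times}
An entry arc with capacity $2$ and arrival curve $2t$ feeds two exit arcs $f$ and $g$ of capacity $1$. All queues start empty. At a feasible point of the MIP with $Q_2^f=y\in[0,2]$, we have $W_3^f=\min\{y,1\}$ and $W_3^g=\min\{2-y,1\}$. Hence the linear cost
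$$
\mathcal F~=~Q_2^f-W_3^f+W_3^g
$$
equals $1$ on the whole feasible set. Now send everything to $f$ until $t=3/2$, and everything to $g$ afterwards. This gives $Q^f(2)=W^f(3)=1$ and $W^g(3)=1/2$, at cost $1/2$. Thus, for general linear costs, neither Theorem \ref{main} nor \cite[Theorem 4.2]{HFY} can be read as an exact reformulation of the problem over all measurable controls.

\section{Conclusion}
The explicit solution, the error estimate on one arc and the MIP formulation of \cite{HFY} all follow from solving the queue equation on one interval with concave arrivals. For initially empty processors, step controls, throughput times that are multiples of the step, and entry curves that are concave on cells, the same lemma shows that the MIP has no discretization error at grid times anywhere in the network. For other step sizes we recover the estimate for a single arc; the accumulation of this error across a network is not treated here.

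\end{document}
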